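# FINDING THE FACES THAT A PROJECTION LOSES: A SHARP THRESHOLD FOR STABLE SEARCH IN GAUSSIAN MATRICES, AND AN ALGORITHM FOR ARBITRARY MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donoho and Tanner showed that, for a Gaussian $n\times N$ matrix, $\ell_1$ minimization recovers most $k$-sparse vectors once $n$ exceeds about $2k\log(N/k)$, and all of them once $n$ exceeds about $2e\,k\log(N/k)$. We ask when a vector that is not recovered can be *found*.

Let $k\to\infty$, $N/k\to\infty$ and $n\sim c\,k\log(N/k)$. A third constant appears:
$$c_*=\frac{2}{2\log 2-1}=5.177\ldots$$
For $c<c_*$, one greedy pass through a Gaussian matrix finds an unrecoverable vector with probability tending to one. For $c_*<c<2e$ such vectors still exist, but a *stable* search finds the support of one with probability tending to zero. Stability means overlap concentration in the sense of Huang and Sellke; we do not rule out all polynomial-time algorithms. The greedy pass is itself stable when $\log(N/k)=k^{o(1)}$.

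We also make the Linial–Novik bound on neighborliness constructive. Given *any* rational matrix with $n\le(0.238-o(1))\,k\log(N/k)$, a randomized polynomial-time algorithm finds an unrecoverable $k$-sparse vector.

**Keywords.** $\ell_1$-minimization, null space property, neighborly polytopes, real error-correcting codes, algorithmic thresholds

## 1. INTRODUCTION

In [6], Donoho and Tanner identify triples $(k,n,N)$ at which random sampling produces good sensing matrices, codes and polytopes. Each of their three existence problems has a matching search problem: given the object, exhibit a flaw in it.

**1.1. Defeating a Compressed Sensing Matrix.** Let $A$ be $n\times N$, with columns $a_i$. From $b=Ax_0$ one tries to recover a $k$-sparse $x_0$ by solving
$$\min\|x\|_1\quad\text{subject to}\quad Ax=b.\tag{1.1}$$
Call $x_0$ *unrecoverable* if it is not the unique solution.

For Gaussian $A$, unrecoverable sign patterns become rare above $n\approx2k\log(N/k)$ and disappear above $n\approx2e\,k\log(N/k)$ [5, 6]. (Those papers write $\log(N/n)$, which is asymptotically the same.) We determine how far into this interval a stable search can locate one.

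| Choice of pattern | Threshold for $n/(k\log(N/k))$ | Source |
|---|---|---|
| at random | $2$ | [5, 6] |
| by a stable search that sees $A$ | $5.177\ldots$ | Corollary 3.1 |
| worst case | $2e=5.436\ldots$ | [5, 6], Proposition 7.3 |

TABLE 1. Thresholds for Gaussian matrices, each under the growth conditions of its source.

**1.2. Jamming a Real Error-Correcting Code.** When $A$ is a checksum matrix, an unrecoverable vector is an error that the linear programming decoder cannot correct. In [6, §3.2] a code is tested against random errors. Between the constants $2$ and $2e$, a code can pass such a test without being perfect. An opponent who knows $A$ will search for a bad error, and we want to know how much redundancy defeats that search.

**1.3. Exhibiting a Missing Face.** Let $C^N$ be the cross-polytope and $T^{N-1}$ the simplex. Linial and Novik [15] proved that if every $k$ signed columns with distinct indices span a face of $AC^N$, then $n$ is at least of order $k\log(N/k)$. Their proof applies the pigeonhole principle to exponentially many translates of the polytope. It gives no efficient way to locate a missing face.

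**1.4. Outline.** Section 2 states the results. Section 3 applies them and discusses earlier work. Sections 4–6 contain the proofs, and Section 7 collects Gaussian estimates.

**1.5. The Null Space Ratio.** For $S\subset\{1,\dots,N\}$ put
$$\nu(A,S)=\max_{0\ne h\in\ker A}\frac{\|h_S\|_1}{\|h\|_1}.$$
It is standard that $S$ supports an unrecoverable vector exactly when $\nu(A,S)\ge1/2$. Otherwise every choice of signs on $S$ spans a face of $AC^N$ [4].

Except in Theorem 2.3 and its proof, $A$ has iid standard Normal entries and
$$k\to\infty,\qquad L:=\log(N/k)\to\infty,\qquad \gamma_n:=2kL/n\to\gamma\in(0,\infty).\tag{1.2}$$
In particular $k=o(n)$ and $n=o(N)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. "With high probability" means with probability tending to one.

## 2. MAIN RESULTS

A *search* is a measurable rule $A\mapsto S(A)$ with $|S(A)|\le k$. Let $(A,A^{(t)})$ be jointly Gaussian standard matrices whose corresponding entries form independent pairs with correlation $t$.

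**Definition.** A sequence of searches is *stable* if
$$\sup_{0\le t\le1}\operatorname{Var}\Big(\frac1k\,\big|S(A)\cap S(A^{(t)})\big|\Big)\to0.\tag{2.1}$$
A randomized search is stable if this quantity, computed with the seed fixed, tends to zero in probability.

This is the overlap concentration condition of [13], with no rate required. It holds whenever the indicator of $S$ is well approximated by an $o(\sqrt k)$-Lipschitz function of $A$; see Lemma 4.1.

The results are governed by the increasing function
$$\varphi(w)=\int_0^w\frac{2v\,dv}{1-v}=-2w-2\log(1-w),\qquad 0\le w<1.$$

**2.1. What a Greedy Search Finds.**

**Theorem 2.1.** *Assume (1.2), and let $w\in(0,1)$ satisfy $\varphi(w)<\gamma$. There is a deterministic algorithm, using $O(nN)$ arithmetic operations, that returns $x\ge0$ with at most $k$ nonzeros and has the following property. With high probability there is $d\ge0$, with support disjoint from that of $x$, such that*
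$$Ad=Ax,\qquad \|x\|_1>w\,(\|x\|_1+\|d\|_1).$$
*In particular $\nu(A,\operatorname{supp}x)>w$. If $\log L=o(\log k)$, the search $A\mapsto\operatorname{supp}x$ is stable.*

**2.2. What No Stable Search Finds.**

**Theorem 2.2.** *Assume (1.2), and let $w\in(0,1)$ satisfy $\varphi(w)>\gamma$. For every stable sequence of searches,*
$$\mathbb P\{\nu(A,S(A))\ge w\}\to0.$$

The search may take unlimited time, and it only has to name a support. No stability is assumed of the signs, the amplitudes or the kernel vector.

**2.3. Arbitrary Matrices.**

**Theorem 2.3.** *There is a randomized polynomial-time algorithm with the following property. Given a rational $n\times N$ matrix $A$ and an integer $k\le N$ with*
$$n\log21\le\Big(\frac{8k}{11}-2\Big)\log\lfloor N/k\rfloor-2k,\tag{2.2}$$
*it finds, with probability at least $1/2$, a vector $x\in\{0,\pm1\}^N$ with at most $k$ nonzeros and a vector $d$ with $Ad=Ax$ and $\|d\|_1<\|x\|_1$.*

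The leading constant is $8/(11\log21)=0.238\ldots$. The statement is not asymptotic. For example, it covers $(k,n,N)=(10^3,\,2600,\,10^9)$.

## 3. COROLLARIES AND APPLICATIONS

**3.1. A Sampling Theorem for Stably Chosen Signals.** Take $w=1/2$, so that $\varphi(w)=2\log2-1$.

**Corollary 3.1.** *Let $A$ be Gaussian, $k\to\infty$, $N/k\to\infty$ and $n\sim c\,k\log(N/k)$. Each of the following holds with high probability.*

1. *If $c<c_*$, the greedy search returns an unrecoverable $k$-sparse vector.*
2. *If $c>c_*$ and $S$ is a given stable search, then (1.1) recovers every vector supported on $S(A)$.*
3. *If $c<2e$, an unrecoverable $k$-sparse vector exists.*

These are Theorem 2.1, Theorem 2.2 and Proposition 7.3, with $\gamma=2/c$. Since $x,d\ge0$ in parts 1 and 3, the corollary also holds for nonnegative signals when the constraint $x\ge0$ is added to (1.1).

**3.2. Codes.** A Gaussian code designed for random errors can be jammed in the time it takes to read its checksum matrix. This remains true if the redundancy is multiplied by any fixed factor below $c_*/2=2.588\ldots$. For $c_*<c<2e$ the code is imperfect, yet it defeats any given stable opponent with high probability.

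By Theorem 2.3, no design of a public checksum matrix for the decoder (1.1) can hide its flaws from polynomial-time opponents while using $o(k\log(N/k))$ checksums.

**3.3. Polytopes.** In Corollary 3.1(1), the point $Ax/\|x\|_1$ is interior to $AT^{N-1}$, because $\|d\|_1<\|x\|_1$ and the origin is interior (Lemma 7.2). So the greedy search exhibits a missing face of both $AT^{N-1}$ and $AC^N$.

Theorem 2.3 produces at most $k$ signed columns, with distinct indices, whose barycenter lies in the relative interior of $AC^N$.

**3.4. Comparison with Earlier Work.** The closest work is that of Dossal, Peyré and Fadili [7]. They searched greedily for unrecoverable vectors and found numerically that this succeeds well below the sparsity at which random vectors fail. Our search is a different one, a variant of matching pursuit [16] with prescribed weights. We know of no earlier proved threshold for this search problem in regime (1.2).

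Computing null space constants is NP-hard in general [20], and semidefinite relaxations give upper bounds on them [1]. The hardness results of [2, 14] concern detecting or estimating a planted signal. Here nothing is planted. Montanari and Zhou [17] study which atypical vectors can be found in a random subspace when all dimensions are proportional.

The use of correlated instances against stable algorithms goes back to Gamarnik and Sudan [11]. From Huang and Sellke [13] we take condition (2.1) and the choice of correlation levels at which the overlap grows in small steps. In place of their tree of solutions, we order the columns by the time at which their use becomes predictable.

The nonconstructive form of Theorem 2.3, with other constants, is in [15] and [9]; see also the survey [18]. Our entropy argument is a sequential version of their volume comparison.

## 4. ANALYSIS OF THE GREEDY SEARCH

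**4.1. The Schedule.** Choose $w_*>w$ with $\varphi(w_*)<\gamma$. For an integer $B$ put $\Delta=w_*/B$ and $w_b=b\Delta$, and define
$$\rho_b=w_b-w_b^2,\qquad \pi_b=w_b^2-w_{b-1}^2,\qquad \xi_b^2=\rho_b^2-(\rho_{b-1}-\pi_b)^2.$$
Factoring the difference of squares gives
$$\xi_b^2=\pi_b\Big(1-\frac{2w_b^2}{w_b+w_{b-1}}\Big).$$
The fraction lies in $[w_b,w_b+\Delta]$. So $\xi_b^2>0$ for large $B$, and $\sum_{b=1}^B\pi_b^2/\xi_b^2\to\varphi(w_*)$ as $B\to\infty$. Fix $B$ so that this sum is less than $\gamma$, and set
$$\kappa_b=\frac{\pi_b^2}{\gamma\xi_b^2},\qquad c_b=\frac{\sqrt\gamma\,\xi_b^2}{\pi_b}.$$
Then
$$\sum_b\kappa_b<1,\qquad \sqrt\gamma\,c_b\kappa_b=\pi_b,\qquad c_b^2\kappa_b=\xi_b^2.\tag{4.1}$$

**4.2. The Search.** Take $B$ disjoint blocks of $\lfloor N/2B\rfloor$ columns from the first half of $A$. For a standard Normal $Z$, define $\lambda_b$ by $\lfloor N/2B\rfloor\,\mathbb P(Z>\lambda_b)=\kappa_bk$. Then $\lambda_b\sim\sqrt{2L}$. Let
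$$\psi_b(z)=\min\{1,L(z-\lambda_b)_+\}.$$

Start from $s_0=0$ and a fixed unit vector $u_0$. At stage $b=1,\dots,B$, put
$$Z_i=-\langle a_i,u_{b-1}\rangle,\qquad x_i=c_b\psi_b(Z_i)\qquad(i\text{ in block }b),$$
and then
$$s_b=s_{b-1}+\sum_{i\text{ in block }b}x_ia_i,\qquad u_b=s_b/|s_b|.$$
All other entries of $x$ are zero. If $x$ has more than $k$ nonzeros, return $0$ instead.

Given the earlier blocks, the $Z_i$ in block $b$ are iid standard Normal. The expected number of them in $[\lambda_b,\lambda_b+1/L]$ is $O(k/\sqrt L)$. By Chebyshev's inequality, each of
$$\#\{i:Z_i>\lambda_b\},\qquad\sum\psi_b(Z_i),\qquad\sum\psi_b(Z_i)^2,\qquad\frac{1}{\sqrt{2L}}\sum Z_i\psi_b(Z_i)$$
equals $(1+o_P(1))\kappa_bk$. In particular $x$ has at most $k$ nonzeros with high probability.

The components of these columns orthogonal to $u_{b-1}$ are independent of the $Z_i$. Using (4.1), we obtain
$$\frac{|s_b|^2}{nk}=\Big(\frac{|s_{b-1}|}{\sqrt{nk}}-\pi_b\Big)^2+\xi_b^2+o_P(1).$$
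By induction, $|s_b|/\sqrt{nk}\to\rho_b$ in probability. Also $\|x\|_1/k\to\sum c_b\kappa_b=w_*^2/\sqrt\gamma$.

By Lemma 7.2 we can write $Ax=s_B=Ad$, with $d\ge0$ supported on the second half of the columns and
$$\|d\|_1\le(1+o(1))\frac{|s_B|}{\sqrt{2L}}=(1+o_P(1))\,\frac{k(w_*-w_*^2)}{\sqrt\gamma}.$$
Hence $\|x\|_1/(\|x\|_1+\|d\|_1)\ge w_*-o_P(1)$.

**4.3. Stability.**

**Lemma 4.1.** *Let $S$ be a search. Suppose that $y:\mathbb R^{n\times N}\to\mathbb R^N$ is $o(\sqrt k)$-Lipschitz on a set of probability $1-o(1)$, and that $|y-1_S|=o_P(\sqrt k)$. Then $S$ is stable.*

**Proof.** Extend $y$ from that set by Kirszbraun's theorem, and project onto the ball of radius $\sqrt k$. The Gaussian Poincaré inequality gives $\operatorname{Var}\langle y(A),y(A^{(t)})\rangle=o(k^2)$, uniformly in $t$. This inner product differs from $|S(A)\cap S(A^{(t)})|$ by $o(k)$ in $L^2$, also uniformly in $t$. $\square$

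Take $y_i=\psi_b(Z_i)$ on block $b$ and $y_i=0$ elsewhere. We have seen that $|y-1_{\operatorname{supp}x}|^2=o_P(k)$. By §4.2 and Lemma 7.1, there is a constant $C$ such that, with high probability:

- $y$ has at most $k$ nonzeros;
- $|s_b|\ge\sqrt{nk}/C$ for all $b\ge1$;
- every submatrix with at most $2k$ columns has norm at most $C\sqrt n$.

Let $A,A'$ both have these properties. Put $\delta=\|A-A'\|_F$, and let $D_b$ be the norm of $y-y'$ on the first $b$ blocks. Enlarging $C$ as needed,
$$|s_b-s_b'|\le C(\sqrt k\,\delta+\sqrt n\,D_b),\qquad |u_b-u_b'|\le C(\delta/\sqrt n+D_b/\sqrt k).$$
Only the coordinates in the union of the two supports contribute to $y-y'$. Therefore
$$D_{b+1}\le D_b+L\big(\delta+C\sqrt n\,|u_b-u_b'|\big)\le CL^{3/2}(\delta+D_b).$$
The Lipschitz constant is thus at most $(CL)^{2B}$. This is $o(\sqrt k)$ when $\log L=o(\log k)$, which completes the proof of Theorem 2.1. $\square$

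## 5. ANALYSIS OF STABLE SEARCHES

We split a kernel vector into pieces whose partial sums obey the recursion of §4.2 as an inequality. We begin by showing that the schedule of §4.1 is optimal for that recursion.

**5.1. The Cost of a Trajectory.**

**Lemma 5.1.** *Let $\rho_{-1}=0$. For $0\le b\le m$, let $\rho_b,\pi_b,d_b,\xi_b\ge0$, with $\pi_b=0$ whenever $\xi_b=0$, and suppose that*
$$\rho_b^2\ge(\rho_{b-1}-\pi_b-d_b)_+^2+\xi_b^2.$$
*Put $P=\sum\pi_b$ and $D=\sum d_b$. If $\rho_m=0$ and $P>0$, then $D>0$ and*
$$\varphi\Big(\frac P{P+D}\Big)\le\sum_{b:\,\xi_b>0}\frac{\pi_b^2}{\xi_b^2}.$$

**Proof.** Fix $\delta>0$. Put $r_b=\rho_b+\delta+\sum_{j\le b}d_j$ and $P_b=\sum_{j\le b}\pi_j$. The map $z\mapsto(z_+^2+\xi_b^2)^{1/2}$ is $1$-Lipschitz, so
$$r_b^2\ge(r_{b-1}-\pi_b)_+^2+\xi_b^2.$$
We bound the increase of $\varphi(P_b/(P_b+r_b))$ at step $b$. If $\xi_b=0$ there is no increase.

Otherwise drop the subscript on $\pi_b,\xi_b$ and solve, for $0\le\tau\le1$,
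$$r'=\frac{\xi^2}{2r}-\pi,\qquad r(0)=r_{b-1}.$$
The solution is positive and is at least $r(0)-\pi\tau$. Hence
$$r(1)^2=r(0)^2+\xi^2-2\pi\int_0^1r\le(r(0)-\pi)_+^2+\xi^2\le r_b^2.$$
Let $p(\tau)=P_{b-1}+\pi\tau$ and $v=p/(p+r)$. Then
$$\frac d{d\tau}\varphi(v)=2\frac vr\,\pi-\frac{v^2}{r^2}\,\xi^2\le\frac{\pi^2}{\xi^2}.$$
Since $v(1)\ge P_b/(P_b+r_b)$, the increase at step $b$ is at most $\pi^2/\xi^2$. Sum over $b$ and let $\delta\to0$. $\square$

**5.2. Revealing the Matrix Gradually.** Let $A(t)$ be a matrix of independent standard Brownian motions, with filtration $\mathcal F_t$ and $A=A(1)$. In the next two lemmas $K,\theta>0$ are fixed, $t=t_n\in[0,1]$ is arbitrary, and $T$ is an $\mathcal F_t$-measurable set with $|T|\le Kk$. There are at most $\exp((1+o(1))KkL)$ sets of this size.

The first lemma says that a column whose use cannot be predicted at time $t$ gains at most $\sqrt{2L}$ in a direction spanned by $A_T$.

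**Lemma 5.2.** *Let $u\in\operatorname{span}\{a_i:i\in T\}$ and $f\in\mathbb R_+^N$ be measurable with respect to $\mathcal F_t$ and $A$, with $|u|,|f|\le1$. Suppose that $\sum_{i\notin T}\mathbb E[f_i\mid\mathcal F_t]^2\le\theta$. Then*
$$\mathbb E\sum_{i\notin T}f_i\big(|\langle a_i,u\rangle|-\sqrt{2L}\big)_+\le\big(\sqrt{\gamma K\theta}+o(1)\big)\sqrt n.$$

**Proof.** Write $A=A(t)+G$, with $G$ independent of $\mathcal F_t$. For a deterministic set $J$ with $|J|\le Kk$, define a function of $A(t)$ by
$$\Psi_J=\sup\ \mathbb E_G\sum_{i\notin J}f_i(G)\big(|\langle a_i,u(G)\rangle|-\sqrt{2L}\big)_+.$$
The supremum runs over functions $u(G)\in\operatorname{span}A_J$ and $f(G)\ge0$, both of norm at most one, with $\sum_{i\notin J}(\mathbb E_Gf_i)^2\le\theta$. The expectation in the lemma is at most $\mathbb E\max_J\Psi_J$.

The admissible class depends on $A(t)$ only through $A(t)_J$. Moving the other columns by vectors $\delta_i$ changes the objective by at most
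$$\sum_{i\notin J}(\mathbb E_Gf_i)\,|\delta_i|\le\sqrt\theta\,\Big(\sum|\delta_i|^2\Big)^{1/2}.$$
By Gaussian concentration, $\Psi_J-\mathbb E[\Psi_J\mid A(t)_J]$ is therefore sub-Gaussian with variance proxy $\theta$.

To bound the conditional mean, move the supremum inside $\mathbb E_G$ and condition on $A_J$. The projections of the other columns onto $\operatorname{span}A_J$ are independent standard Gaussian vectors of dimension at most $Kk$. Lemma 7.1(a), with $v_i\in\{0,\pm f_i\}$, gives
$$\mathbb E[\Psi_J\mid A(t)_J]\le\sqrt{Kk}+\sqrt k=o(\sqrt n).$$
The sub-Gaussian maximal inequality now yields
$$\mathbb E\max_J\Psi_J\le o(\sqrt n)+(1+o(1))\sqrt{2\theta KkL}.\qquad\square$$

The second lemma says that $A_T/\sqrt n$ is nearly an isometry outside boundedly many directions, and that these directions are known at time $t$.

**Lemma 5.3.** *There is an $\mathcal F_t$-measurable symmetric matrix $M$ with $\|M\|_F\le C(K,\gamma)$ such that*
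$$\|n^{-1}A_T^{\mathsf T}A_T-I-M\|_{\rm op}\to0\quad\text{in probability.}$$
*If $t=0$ one may take $M=0$.*

**Proof.** Write $A=\sqrt t\,\Gamma+G$, with $\Gamma$ standard Gaussian and $G=A-A(t)$. For fixed $J$ with $|J|\le Kk$, the $n\times|J|$ matrices whose singular values all lie within $2\sqrt{Kk}$ of $\sqrt n$ form a set of Gaussian measure at least $1/2$.

By concentration and a union bound over $J$, with high probability every $\Gamma_J$ is within Frobenius distance $C\sqrt n$ of that set. On this event,
$$n^{-1}\Gamma_T^{\mathsf T}\Gamma_T=I+M'+o(1)$$
in operator norm, with $\|M'\|_F$ bounded. Take $M=tM'$ on this event and $M=0$ otherwise.

The matrix $G$ is independent of $(T,\Gamma)$, and $|T|=o(n)$. So both $n^{-1}G_T^{\mathsf T}G_T-(1-t)I$ and $n^{-1}\Gamma_T^{\mathsf T}G_T$ have norm $O_P(\sqrt{k/n})$. $\square$

**5.3. Proof of Theorem 2.2.** By fixing the seed we may assume that the search is deterministic. Let $\mathcal V=\{\nu(A,S)\ge w\}$. Fix a large integer $B$ and put $\varepsilon=B^{-3}$. Below, $C$ denotes constants depending only on $\gamma$ and $w$, and limits are taken with $B$ fixed. It suffices to show that $\limsup\mathbb P(\mathcal V)\le C/B$.

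*Step 1: choosing the times.* Let
$$\chi=1_S/\sqrt k,\qquad p_t=\mathbb E[\chi\mid\mathcal F_t],\qquad \Sigma_t=\operatorname{Cov}(\chi\mid\mathcal F_t).$$
Let $\chi'$ be a conditionally independent copy of $\chi$ given $\mathcal F_t$. Then $\langle\chi,\chi'\rangle$ is the overlap in (2.1). Its conditional mean is $|p_t|^2$, and its conditional variance is at least $\|\Sigma_t\|_F^2$. Stability therefore gives, uniformly in $t$,
$$\operatorname{Var}|p_t|^2\to0,\qquad\mathbb E\|\Sigma_t\|_F^2\to0.\tag{5.1}$$

The function $\mathbb E|p_t|^2$ is continuous and nondecreasing, with values in $[0,1]$. Choose $0=t_0\le\dots\le t_B=1$ so that its increments are at most $1/B$. Write $\mathcal F_b,p_b,\Sigma_b$ for the objects at time $t_b$.

The variable $\langle p_b-p_{b-1},p_{b-1}\rangle$ has second moment at most $\mathbb E\|\Sigma_{b-1}\|_F\to0$. Together with (5.1), this gives
$$|p_b-p_{b-1}|^2\le1/B+o_P(1).\tag{5.2}$$

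*Step 2: ordering the columns.* On $\mathcal V$, choose measurably a unit vector $h\in\ker A$ with $\|h_S\|_1\ge w\|h\|_1$. Off $\mathcal V$ put $h=0$. In both cases $\|h\|_1\le\sqrt k/w$. Define
$$\mu_b(i)=\mathbb E\big[\,|h_i|+\chi_i\bigm|\mathcal F_b\big].$$
Then $\sum_i\mu_b(i)\le C_0\sqrt k$, where $C_0=1+1/w$. For $\eta=2^{-j}$ let
$$T_b=\{i:\max_{b'\le b}\mu_{b'}(i)\ge\eta/\sqrt k\}.$$
These sets increase with $b$, the last one contains $S$, and
$$\sum_{i\notin T_b}\mu_b(i)^2\le C_0\eta.\tag{5.3}$$

Summing a geometric series for each $i$ and $b$ shows that $\sum_{j\ge1}\eta|T_B|\le2C_0(B+1)k$. Hence some integer $j$ between $B$ and $B+2C_0(B+1)\varepsilon^{-3}$ satisfies $\eta\,\mathbb E|T_B|\le\varepsilon^3k$. By passing to subsequences we may take this $j$ to be constant.

Put $K=\varepsilon^2/\eta$. Then $|T_B|\le Kk$ except with probability $\varepsilon$, and we discard the exceptional event. When applying Lemmas 5.2 and 5.3 at time $t_b$, we use the empty set and zero vectors on the $\mathcal F_b$-measurable event $|T_b|>Kk$.

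*Step 3: the recursion.* Let $T_{-1}=\emptyset$ and $T_{B+1}=\{1,\dots,N\}$, and put $U_b=T_b\setminus T_{b-1}$. Define
$$s_b=\frac{Ah_{T_b}}{\sqrt n},\quad\rho_b=|s_b|,\quad\ell_b=\frac{\|h_{U_b}\|_1}{\sqrt k},\quad\alpha_b=\frac{\|h_{S\cap U_b}\|_1}{\sqrt k},\quad\kappa_b=\frac{|S\cap U_b|}k.$$
We have $\rho_{-1}=\rho_{B+1}=0$. By Lemma 7.1(b), $\rho_b\le C$ with high probability.

Let $u_b=s_b/\rho_b$ if $\rho_b>B^{-2}$, and $u_b=0$ otherwise. For $0\le b\le B+1$ put
$$\xi_b=|s_b-\langle s_b,u_{b-1}\rangle u_{b-1}|,$$
$$e_b=B^{-2}+\frac1{\sqrt n}\sum_{i\in U_b}|h_i|\big(|\langle a_i,u_{b-1}\rangle|-\sqrt{2L}\big)_+.$$
Then $|\langle s_b-s_{b-1},u_{b-1}\rangle|\le\sqrt{\gamma_n}\,\ell_b+e_b$, and therefore
$$\rho_b^2\ge(\rho_{b-1}-\sqrt{\gamma_n}\,\ell_b-e_b)_+^2+\xi_b^2.\tag{5.4}$$
(If $u_{b-1}=0$, the first term vanishes and $\xi_b=\rho_b$.)

Apply Lemma 5.2 at each time $t_b$, with $f_i=|h_i|$. By (5.3) we may take $\theta=C_0\eta$, so that $K\theta=C_0\varepsilon^2$. The random parts of the $e_b$ then have total expectation at most $CB^{-2}+o(1)$. By Markov's inequality, except with probability $C/B+o(1)$,
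$$\sum_be_b\le3/B.\tag{5.5}$$

*Step 4: each piece adds its share of length.* We claim that, outside a further event of probability $o(1)$,
$$\sum_b(\alpha_b-\sqrt{\kappa_b}\,\xi_b)_+\le CB^{-1/6}.\tag{5.6}$$

First consider the pieces with $\kappa_b\le B^{-1/3}$. Lemma 7.1(b) gives
$$|h_{U_b}|\le|s_b-s_{b-1}|+\sqrt{\gamma_n}\,\ell_b+o(1)\le\xi_b+2\sqrt{\gamma_n}\,\ell_b+2e_b+o(1).$$
We have $\alpha_b\le\sqrt{\kappa_b}\,|h_{U_b}|$ and $\sum\ell_b\le1/w$. So these pieces contribute at most $CB^{-1/6}$ to (5.6).

There are at most $B^{1/3}$ other pieces, and they have $b\le B$. It therefore suffices to prove, for each $0\le b\le B$, that
$$\alpha_b\le\sqrt{\kappa_b}\,\xi_b+CB^{-1/2}.\tag{5.7}$$

Apply Lemma 5.3 to $T_b$. Take the eigenvectors of $M$ whose eigenvalues exceed $\varepsilon$ in absolute value, and let $V$ be the span of their restrictions to $U_b$. This space is $\mathcal F_b$-measurable, and its dimension is bounded independently of $n$. For $b=0$ it is zero.

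Let $\sigma=\operatorname{sign}(h)\,1_{S\cap U_b}/\sqrt k$, so that $\langle\sigma,h\rangle=\alpha_b$ and $|\sigma|^2\le\kappa_b$. For a unit vector $v\in V$,
$$\langle v,\sigma\rangle\le\sum_i|v_i|\chi_i\le|(p_b)_{U_b}|+\sum_i|v_i|\,(\chi_i-p_b(i)).$$
Given $\mathcal F_b$, the last sum has mean zero and variance at most $\|\Sigma_b\|_F$. It is also $2$-Lipschitz in $v$. By (5.1) and a finite net, it is $o_P(1)$ uniformly over the unit sphere of $V$.

For $b\ge1$, (5.2) and (5.3) give $|(p_b)_{U_b}|\le B^{-1/2}+\sqrt{C_0\eta}+o_P(1)$, and $\eta\le1/B$. So the projection of $\sigma$ onto $V$ has norm at most $CB^{-1/2}$ with high probability.

Let $\tilde\sigma$ be $\sigma$ minus this projection, and let $z=A\tilde\sigma/\sqrt n$. The vector $\tilde\sigma$ is supported on $U_b$ and satisfies $|M\tilde\sigma|\le\varepsilon$. By Lemma 5.3, with high probability every $v$ supported on $T_b$ with $|v|\le1$ satisfies
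$$\big|\langle z,Av/\sqrt n\rangle-\langle\tilde\sigma,v\rangle\big|\le2\varepsilon.$$
Taking $v=\tilde\sigma$, $v=h_{T_{b-1}}$ and $v=h_{T_b}$ in turn gives
$$|z|^2\le\kappa_b+2\varepsilon,\qquad|\langle z,u_{b-1}\rangle|\le2/B,\qquad\langle z,s_b\rangle\ge\alpha_b-CB^{-1/2}.$$
Since $\langle z,s_b\rangle\le|z|\,\xi_b+2\rho_b/B$ and $\xi_b\le\rho_b\le C$, this proves (5.7), and hence (5.6).

*Step 5: conclusion.* Suppose that $\mathcal V$ occurs and none of the discarded events does. Put
$$\pi_b=\sqrt{\gamma_n}\min\{\alpha_b,\sqrt{\kappa_b}\,\xi_b\},\qquad d_b=\sqrt{\gamma_n}\,\ell_b+e_b-\pi_b\ge0.$$
By (5.4), Lemma 5.1 applies. Its right-hand side is at most $\gamma_n\sum\kappa_b\le\gamma_n$.

Let $X=\sqrt{\gamma_n}\,\|h\|_1/\sqrt k$. Since $Ah=0$ and $|h|=1$, Lemma 7.1(b) gives $X\ge1-o(1)$. By (5.5) and (5.6),
$$P\ge wX-CB^{-1/6},\qquad P+D\le X+3/B.$$
Thus $\varphi(w-CB^{-1/6})\le\gamma_n$. For large $B$ and $n$ this contradicts $\varphi(w)>\gamma$. So $\mathcal V$ is contained in the discarded events, whose total probability is at most $C/B+o(1)$. $\square$

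## 6. ANALYSIS FOR ARBITRARY MATRICES

We prove Theorem 2.3. The case $A=0$ is trivial. Otherwise delete dependent rows, which preserves (2.2), so that $A$ has rank $n$. Let
$$\|z\|=\min\{\|d\|_1:Ad=z\}.$$
This norm has unit ball $AC^N$, can be evaluated by linear programming, and satisfies $\|a_i\|\le1$.

Put $f=\lceil k/11\rceil$, $m=k-f$ and $R=\lfloor N/m\rfloor$. Take $m$ disjoint blocks of $R$ columns each.

**6.1. The Walk.** Draw $z_0$ uniformly from $(f/2)\,AC^N$. In round $j=1,\dots,m$, starting from the current point $z$, make the following moves.

1. Choose $i$ uniformly from block $j$. Move to $z'=z\pm a_i$, with a sign for which $\|z'\|\ge\|z\|$. Such a sign exists by convexity.
2. Call an index $l$ in block $j$ *free* if $\|z'\pm a_l\|\le\|z'\|$ for some sign. If some $l\ne i$ is free, make the first such move.

Suppose that the $f$-th move of the second kind occurs in round $j$. Let $x$ record the signed columns used up to then. Their indices are distinct, so $x$ has $j+f\le k$ entries equal to $\pm1$.

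Only moves of the first kind can increase the norm, each by at most one. Almost surely, then,
$$\|Ax\|\le\|z_0+Ax\|+\|z_0\|\le j+2\|z_0\|<j+f=\|x\|_1.$$
So the walk succeeds whenever the total number $F$ of moves of the second kind is at least $f$.

**6.2. Entropy Forces Success.** Write $\mathcal H$ for differential entropy and $H$ for discrete entropy. Every position of the walk has a bounded density with bounded support, so all entropies below are finite. Let $q_j$ be the probability that round $j$ has a second move.

The index $i$ is always free, because undoing the first move does not increase the norm. Hence a second move occurs exactly when at least two indices are free, and this event is determined by $z'$. When it fails, $z'$ determines $i$. Therefore
$$H(i\mid z')\le q_j\log R.$$
Conditioning on the sign shows that $\mathcal H(z'\mid i)\ge\mathcal H(z)-\log2$. It follows that
$$\mathcal H(z')=\mathcal H(z'\mid i)+\log R-H(i\mid z')\ge\mathcal H(z)+(1-q_j)\log R-\log2.$$

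The second move, or its absence, is a discrete variable of entropy at most $\log2+q_j\log(2R)$. Given this variable the move is a translation, so it lowers $\mathcal H$ by at most that amount. In total, round $j$ raises $\mathcal H$ by at least
$$(1-2q_j)\log R-\log8.$$

The walk starts uniform on $(f/2)AC^N$ and ends inside $(f/2+m)AC^N$. Its total gain in entropy is thus at most $n\log(1+2m/f)\le n\log21$. Consequently
$$(m-2\,\mathbb EF)\log R-m\log8\le n\log21\le(m-2f+1)\log R-m\log8.$$
The second inequality follows from (2.2), since $m-2f+1\ge8k/11-2$ and $m\log8\le2k$.

Hence $\mathbb EF\ge f-1/2$. As $F$ is an integer no larger than $m$, we get $\mathbb P(F\ge f)\ge1/(2m)$.

Random-walk samplers for convex bodies [8] produce $z_0$ within total variation distance $1/(4k)$ of uniform in polynomial time. Each run then succeeds with probability at least $1/(4k)$, so $4k$ independent runs suffice. One more linear program gives $d$. $\square$

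## 7. APPENDIX: GAUSSIAN ESTIMATES

We use Gaussian concentration and the Sudakov–Fernique inequality [3]. We also use Gordon's inequality [12], in the following form. If $\mathcal X,\mathcal Y$ are compact sets of unit vectors, $\psi$ is continuous, and $\Gamma,g,g'$ are standard Gaussian, then
$$\mathbb E\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\big[\langle y,\Gamma x\rangle+\psi(x)\big]\ge\mathbb E\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\big[\langle g,x\rangle+\langle g',y\rangle+\psi(x)\big].$$

**Lemma 7.1.** *(a) If $\Gamma$ is standard Gaussian with $r$ rows and at most $N$ columns, then*
$$\mathbb E\sup_{|u|,|v|\le1}\big[\langle u,\Gamma v\rangle-\sqrt{2L}\,\|v\|_1\big]\le\sqrt r+\sqrt k.$$
*(b) With high probability, every $v\in\mathbb R^N$ satisfies*
$$\big|\,|Av|-\sqrt n\,|v|\,\big|\le\sqrt{2L}\,\|v\|_1+3\sqrt k\,|v|.$$

**Proof.** For a standard Normal $Z$ we have $\mathbb E(|Z|-\lambda)_+^2\le e^{-\lambda^2/2}$. Hence
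$$\mathbb E\sup_{|v|\le1}\big[\langle g,v\rangle-\sqrt{2L}\,\|v\|_1\big]\le\sqrt{Ne^{-L}}=\sqrt k.$$
In (a) we may take $|u|=1$, and Sudakov–Fernique then allows us to replace $\langle u,\Gamma v\rangle$ by $\langle g',u\rangle+\langle g,v\rangle$. This proves (a).

Gordon's inequality gives $\mathbb E\min_{|v|=1}[\,|Av|+\sqrt{2L}\,\|v\|_1]\ge\sqrt{n-1}-\sqrt k$. This minimum and the supremum in (a) are $1$-Lipschitz in the matrix, so concentration gives (b). $\square$

**Lemma 7.2.** *With high probability, the convex hull of the last $\lfloor N/2\rfloor$ columns contains the centered ball of radius $(1-o(1))\sqrt{2L}$.*

**Proof.** Let $J$ range over the $n$-element subsets of these columns. Gordon's inequality gives
$$\mathbb E\min_{|u|=1}\max_J\frac1n\sum_{i\in J}\langle a_i,u\rangle\ge\mathbb E\max_J\frac1n\sum_{i\in J}g_i-1=(1-o(1))\sqrt{2\log(N/n)}.$$
The min–max is $n^{-1/2}$-Lipschitz in $A$, and $\log(N/n)\sim L$. So with high probability the support function of the hull is at least $(1-o(1))\sqrt{2L}$ on the whole unit sphere. $\square$

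The lower bounds in [6] concern the expected number of lost faces. For Corollary 3.1(3) we need existence with high probability, so we include a proof. The method is standard: a second moment calculation as in [19], followed by Frieze's concentration argument [10].

**Proposition 7.3.** *Assume (1.2) with $\gamma>1/e$. With high probability there are $x\in\{0,1\}^N$ with $k$ nonzeros and $d\ge0$ such that $Ad=Ax$ and $\|d\|_1<k$.*

**Proof.** Take $k$ disjoint groups of $\lfloor N/2k\rfloor$ columns from the first half of $A$. Let $x$ range over the vectors that select one column from each group. Put $t=1/e$ and $I=\varphi(1-t)/4=1/(2e)$. Let $Y$ count those $x$ with $|Ax|^2\le tnk$. By Cramér's theorem, each $x$ is counted with probability $e^{-nI+o(n)}$.

Suppose that $x,x'$ agree in $qk$ groups. For $\beta\ge0$, Chernoff's bound shows that both are counted with probability at most
$$e^{\beta tn}\big[(1+\beta(1+q))(1+\beta(1-q))\big]^{-n/2}.$$
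Choose $\beta=(1/t-1)/(1+q)$ and put $s=2q/(1+q)$. The bound becomes
$$\exp\big(-2nI+n\varphi((1-t)s)/4\big)\le e^{-nI(2-q)}.$$
Here we used $s^2\le q$, and $\varphi(sv)\le s^2\varphi(v)$, which follows from the power series of $\varphi$.

The fraction of pairs that agree in $j$ groups is at most $e^{-jL+O(k)}$. Since $nI<kL$ for large $n$,
$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le e^{o(n)}\sum_{j=0}^ke^{-jL+nIj/k}=e^{o(n)}.$$
Thus $\mathbb P(Y>0)\ge e^{-o(n)}$.

The function $\min_x|Ax|/\sqrt k$ is $1$-Lipschitz. By concentration it is at most $\sqrt{tn}+o(\sqrt n)$ with high probability. Lemma 7.2 then gives $d\ge0$ with $Ad=Ax$ and
$$\|d\|_1\le(1+o(1))\,\frac{k}{\sqrt{e\gamma}}<k.\qquad\square$$

## REFERENCES

[1] A. d'Aspremont and L. El Ghaoui, *Testing the nullspace property using semidefinite programming*, Math. Program. **127** (2011).

[2] A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein and I. Zadik, *The Franz–Parisi criterion and computational trade-offs in high dimensional statistics*, arXiv:2205.09727.

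[3] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[4] D. L. Donoho, *Neighborly polytopes and sparse solutions of underdetermined linear equations*, Tech. report, Stanford University, 2005.

[5] D. L. Donoho and J. Tanner, *Counting faces of randomly projected polytopes when the projection radically lowers dimension*, J. Amer. Math. Soc. **22** (2009).

[6] D. L. Donoho and J. Tanner, *Exponential bounds implying construction of compressed sensing matrices, error-correcting codes, and neighborly polytopes by random sampling*, IEEE Trans. Inform. Theory **56** (2010).

[7] C. Dossal, G. Peyré and J. Fadili, *A numerical exploration of compressed sampling recovery*, Linear Algebra Appl. **432** (2010).

[8] M. Dyer, A. Frieze and R. Kannan, *A random polynomial-time algorithm for approximating the volume of convex bodies*, J. ACM **38** (1991).

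[9] S. Foucart, A. Pajor, H. Rauhut and T. Ullrich, *The Gelfand widths of $\ell_p$-balls for $0<p\le1$*, J. Complexity **26** (2010).

[10] A. Frieze, *On the independence number of random graphs*, Discrete Math. **81** (1990).

[11] D. Gamarnik and M. Sudan, *Limits of local algorithms over sparse random graphs*, Ann. Probab. **45** (2017).

[12] Y. Gordon, *Some inequalities for Gaussian processes and applications*, Israel J. Math. **50** (1985).

[13] B. Huang and M. Sellke, *Tight Lipschitz hardness for optimizing mean field spin glasses*, Comm. Pure Appl. Math. **78** (2025).

[14] J. Kelner, F. Koehler, R. Meka and D. Rohatgi, *Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps*, arXiv:2402.15409.

[15] N. Linial and I. Novik, *How neighborly can a centrally symmetric polytope be?*, Discrete Comput. Geom. **36** (2006).

[16] S. Mallat and Z. Zhang, *Matching pursuits with time-frequency dictionaries*, IEEE Trans. Signal Process. **41** (1993).

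[17] A. Montanari and K. Zhou, *Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time?*, preprint, 2024.

[18] I. Novik, *A tale of centrally symmetric polytopes and spheres*, arXiv:1711.09310.

[19] A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra, *Optimality and sub-optimality of PCA I: spiked random matrix models*, Ann. Statist. **46** (2018).

[20] A. M. Tillmann and M. E. Pfetsch, *The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing*, IEEE Trans. Inform. Theory **60** (2014).
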